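\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}_0}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\Wp{W^{\mathrm{per}}}
\allowdisplaybreaks[1]

\begin{document}

\title{The Moment Equations of Homogeneous Shear Turbulence\\
Impose Only Two Conditions on the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huge-scale linear and conic programs have been proposed to predict homogeneous shear
turbulence by optimizing multi-point correlations subject to the Navier--Stokes moment
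equations and to realizability. This study determines what such programs can predict.
Let a positive spectrum tensor obey two scalar conditions, the balances of energy and
helicity. We construct a smooth, homogeneous, mixing random velocity field that has exactly
this spectrum and finite moments of all orders. The field satisfies exactly any prescribed
finite set of stationary moment equations at each of the infinitely many orders, and it
satisfies the whole hierarchy to any prescribed accuracy on prescribed compact sets. Being a
random field, it obeys every realizability inequality. More generally, the equations of order
$d$ and higher, apart from the two balances, do not change the optimal value of any objective
of order $d$. Hence the maximal turbulent energy is infinite at every order of closure, and
the Reynolds stress and the energy spectrum are restricted only by the equality of production
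and dissipation. The construction adds rare intense eddies order by order. It rests on a proof,
through the dispersion of inertial waves, that the nonlinear transfer of every nontrivial
multi-point observable takes both signs.

\medskip\noindent
\textbf{Mathematics Subject Classification} 76F02, 76F05, 76F10, 76F55, 90C05, 90C06, 44A60
\end{abstract}

\section{Introduction}

The distributed algorithm of Tao \cite{Tao2024} was designed for one family of linear programs.
Their variables are multi-point correlations of homogeneous shear turbulence. Their equalities
are the moment equations of the Navier--Stokes system, known as the Friedmann--Keller hierarchy
\cite{MY}. Their inequalities express realizability, that is, the requirement that the
correlations come from a random field, and the turbulent energy is to be maximized. The
second-order model of this family was solved numerically in \cite{Tao2014}. The third-order
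model is expected there to give better predictions, but it was too large to be solved. Behind
the computational question lies a mathematical one: as more equations and inequalities are
imposed, what do they determine?

There are good reasons to expect that they determine a great deal. Closure by realizability
inequalities goes back to Kraichnan \cite{Kraichnan1980}. Its dual, the method of polynomial
auxiliary functions \cite{CGHP}, gives arbitrarily sharp bounds for ordinary differential
equations on compact invariant sets \cite{TGD}. A corresponding minimax theorem holds for the
forced Navier--Stokes equations in bounded domains \cite{RT}, and useful bounds on correlations
have been computed for a minimal model of turbulence \cite{PMF}. These results show that the
usual statement of the closure problem, that there are more unknowns than equations, proves
nothing once positivity is imposed. They do not apply to homogeneous shear in $\R^3$, which has
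no a priori bound on the velocity.

We answer the question for homogeneous turbulence in $\R^3$, at every viscosity and every order.
(i) Every positive spectrum that obeys the balances of energy and helicity is compatible with
full realizability and with any finite selection of equations at each order
(Theorem~\ref{T:spectrum}).
(ii) The same collapse occurs at every level: beyond the two balances, the equations of order
at least $d$ cannot improve any bound on correlations of order at most $d$
(Theorem~\ref{T:collapse}).
(iii) Consequently, a program whose constraints are valid consequences of the equations and of
realizability cannot bound the energy, select an anisotropy, or select a spectral slope,
however large it is (Corollaries~\ref{C:stress} and \ref{C:LP}).
We know of no earlier result of this kind.

The proof draws on several existing ideas. Random superpositions of eddies are classical
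\cite{Townsend}, as is the use of small, remote masses to adjust one moment without disturbing
the lower ones \cite{Boas}. The special role of the highest-degree term of an auxiliary function
is familiar from \cite{GC,CGHP}. What has to be shown here is that no multi-point observable,
other than energy and helicity, is monotone under the Euler equations. Conserved quantities
have been classified in several settings: quadratic ones \cite{Kraichnan1973}, local ones of
first order \cite{Serre} and of any order \cite{Shevyakov}, and invariants of all
volume-preserving maps \cite{EPT}. Since probabilities are nonnegative, we need the inequality
version, for nonlocal observables, and we prove it from the beginning. The argument uses the
helical triads of \cite{Waleffe} and follows the scheme of Zakharov and Schulman \cite{ZS}, in
which resonances restrict the lowest-order part of an invariant.

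Section~\ref{S:form} sets up the optimization problem. The sign of the nonlinear transfer is
analyzed in Sec.~\ref{S:sign}. Section~\ref{S:update} gives the update rule for the eddies,
proves its convergence, and states the two theorems. Section~\ref{S:feas} draws the consequences
for finite programs, and Sec.~\ref{S:summary} describes the limits of the results.

\section{Formulation of the Correlation Problem}\label{S:form}

Fix a viscosity $\nu>0$ and a real traceless $3\times3$ matrix $S$ with $S^2$ symmetric and
$S+S^T\neq0$. The mean velocity is $Sx$; simple shear, $Sx=(x_2,0,0)$, is the case of
\cite{Tao2014,Tao2024}. Let $P$ be the Leray projection, whose symbol $P_k$ is the orthogonal
projection onto $k^\perp$. After elimination of the pressure, the fluctuation obeys
\begin{equation}\label{E:NS}
\partial_tu=Lu+B(u),\qquad
Lu=Su-(Sx)\cdot\nabla u-2P(Su)+\nu\Delta u,\qquad
B(u)=-P\dv(u\otimes u).
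\end{equation}
Let $\Gamma_n=\{k\in(\R^3)^n:k_1+\dots+k_n=0\}$, and let $\Gamma_n^*$ be the part of $\Gamma_n$
where every $k_j\ne0$. Vectors $e_j\in\mathbb{C}^3$ are \emph{transverse} if $k_j\cdot e_j=0$
for all $j$. Dot products are bilinear. For a measure $M$ on $\Gamma_n$, put
$\|M\|_N=\int(1+|k|)^N|M|(dk)$.

\begin{definition}
A real random field $u$ on $\R^3$ is \emph{admissible} if its samples are smooth and solenoidal,
its law is translation invariant, all its moments are finite, and for every $n\geq1$
\[
\E\,u(x_1)\otimes\dots\otimes u(x_n)=\int_{\Gamma_n^*}e^{i\sum_jk_j\cdot x_j}\,M_n(dk)
\]
with a tensor-valued measure $M_n$ such that $\|M_n\|_N<\infty$ for all $N$.
\end{definition}

Thus $\E u=0$, and $M_n$ takes its values among transverse tensors. If $M_2=\Phi(k_1)\,dk_1$,
then $\Phi$ is the spectrum of $u$. By a \emph{positive spectrum} we mean any continuous
Hermitian matrix function $\Phi$ on $\R^3\setminus\{0\}$ that is positive definite on $k^\perp$
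and satisfies $\Phi(k)k=0$, $\Phi(-k)=\overline{\Phi(k)}$, and
$\int(1+|k|)^N\tr\Phi\,dk<\infty$ for all $N$.

\begin{definition}
An \emph{observable of order $n$} is a finite sum of expressions
\[
F(u)=\int\prod_{j=1}^n\partial^{\gamma_j}u_{i_j}(x_j)\,\sigma(dx_1\dots dx_n),
\]
where $\sigma$ is a real signed measure with $\int(1+|x|)^N|\sigma|(dx)<\infty$ for all $N$.
Its symmetric multilinear form is $F[u_1,\dots,u_n]$, and its symbol is
$m_F(k)[e_1,\dots,e_n]=F[e_1e^{ik_1\cdot x},\dots,e_ne^{ik_n\cdot x}]$.
\end{definition}

This class contains products of velocities and their derivatives at arbitrary points, local
averages, and Schwartz weights in wave-number space. The symbol is smooth, and its derivatives
grow at most polynomially. The rate of change of $\E F(u)$ under \eqref{E:NS} is
\begin{equation}\label{E:res}
\cR_F=n\,\E\,F[Lu+B(u),u,\dots,u]=\int l_F\,dM_n+\int w_F\,dM_{n+1}.
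\end{equation}
Here $l_F$ is obtained by applying $L$ to each plane wave in $m_F$ in turn and adding, and
\begin{equation}\label{E:w}
w_F(k_0,\dots,k_n)[e_0,\dots,e_n]
=-in\,(q\cdot e_0)\,m_F(q,k_2,\dots,k_n)[P_qe_1,e_2,\dots,e_n],\qquad q=k_0+k_1 .
\end{equation}
Both symbols grow at most polynomially. With the value $0$ at $q=0$, the symbol $w_F$ is
continuous everywhere.

The stationary moment equation of $F$ is $\cR_F=0$. For $n=1$ it holds automatically. The
observables $u_{i_1}(x_1)\cdots u_{i_n}(x_n)$ give a continuous tensor function
$\cR_n(x_1,\dots,x_n)$, and $\cR_n\equiv0$ is the $n$-th stationary Friedmann--Keller equation.
For the energy $F_E=|u(0)|^2$ and the helicity $F_H=u(0)\cdot\omega(0)$, where $\omega=\curl u$,
the nonlinear terms cancel and the equations are the two \emph{balances}
\begin{equation}\label{E:bal}
-\tfrac12\cR_{F_E}=\E\big(u\cdot Su+\nu|\nabla u|^2\big)=0,\qquad
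-\tfrac12\cR_{F_H}=\nu\,\E\,(\omega\cdot\curl\omega)=0 .
\end{equation}
They are homogeneous linear conditions on the spectrum. The second holds whenever $\Phi$ is real.

Call $F$ \emph{null} if $m_F$ vanishes on transverse vectors over $\Gamma_n^*$. Then $w_F$
vanishes on transverse vectors over $\Gamma_{n+1}^*$. The same is true of $l_F$ over $\Gamma_n^*$.
Indeed, $-2PS+\nu\Delta$ preserves transverse plane waves, and $S-(Sx)\cdot\nabla$ generates the
flow $(k,e)\mapsto(e^{-tS^T}k,e^{tS}e)$, which preserves $\Gamma_n^*$ and transversality.
Call $F$ \emph{trivial} if it is null, or if $n=2$ and $F-\alpha F_E-\beta F_H$ is null for some
$\alpha,\beta\in\R$. The equation of a trivial observable therefore follows from \eqref{E:bal}.

For every $n\ge2$ choose a finite set $\cF_n$ of observables of order $n$. Let the objective
$\cO$ be a sum of observables of order at most $d$, where $d\ge2$. The \emph{complete problem} is
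\begin{equation}\label{E:problem}
\begin{aligned}
&\text{maximize}&&\E\,\cO(u)\\
&\text{subject to}&&u\text{ admissible},\quad\eqref{E:bal},\quad
\cR_F=0\ \text{ for all }F\in\cF_n,\ n=2,3,\dots
\end{aligned}
\end{equation}
Since the unknown is a random field, all realizability conditions are enforced. The
\emph{reduced problem of order $d$} is obtained by deleting the sets $\cF_n$ with $n\ge d$.
For $d=2$, only the two balances remain.

\section{Sign of the Nonlinear Transfer}\label{S:sign}

Let $\cS$ be the space of real solenoidal fields $v(x)=\int\hat v(k)e^{ik\cdot x}dk$ with
$\hat v\in C_c^\infty(\R^3\setminus\{0\})$. We call its elements \emph{eddies}. Put
$\tau_xv=v(x+\cdot)$, give $\Gamma_n$ the measure $d\Gamma=(2\pi)^3dk_1\cdots dk_{n-1}$, and define
\begin{align}
V_F[v_1,\dots,v_n]&=\int_{\R^3}F[\tau_xv_1,\dots,\tau_xv_n]\,dx
=\int_{\Gamma_n}m_F(k)[\hat v_1(k_1),\dots,\hat v_n(k_n)]\,d\Gamma,\label{E:V}\\
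W_F(v)&=nV_F[B(v),v,\dots,v]=\int_{\Gamma_{n+1}}w_F(k)[\hat v(k_0),\dots,\hat v(k_n)]\,d\Gamma .
\label{E:W}
\end{align}
The \emph{transfer} $W_F(v)$ is the rate of change of $V_F(v)=V_F[v,\dots,v]$ under the Euler
equations. By polarization and localization in $k$, an observable $F$ is null if and only if
$V_F=0$ on $\cS$. For trivial $F$ we have $W_F=0$ on $\cS$. The aim of this section is
Lemma~\ref{L:key}, which says that $W_F$ takes both signs in every other case.

The $x$-integral in \eqref{E:V} converges absolutely in two situations, where ``derivatives''
includes order zero:
\begin{itemize}
\item[(a)] one argument is Schwartz, and all derivatives of the others are $O(1+|x|)$;
\item[(b)] all derivatives of one argument are $O((1+|x|)^{-4})$, and those of the others are bounded.
\end{itemize}
Under uniform bounds of either kind, dominated convergence permits passage to locally smooth
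limits. The operator $P\dv$ maps Schwartz tensors continuously to fields with the decay in (b),
because its symbol is homogeneous of degree one and smooth away from the origin.

For a smooth solenoidal field $u=\sum u_ke^{ik\cdot x}$, periodic with respect to any lattice and
with any mean $u_0$, let
\[
\Wp_F(u)=\sum_{k_0+\dots+k_n=0}w_F(k)[u_{k_0},\dots,u_{k_n}]
\]
be the average of $nF[\tau_xB(u),\tau_xu,\dots,\tau_xu]$ over a period cell. We call $F$
\emph{monotone} if $\Wp_F(u)\ge0$ for all such $u$.

\begin{lemma}\label{L:per}
If $W_F\ge0$ on $\cS$, then $F$ is monotone. In particular, $\Wp_F=0$ for trivial $F$.
\end{lemma}

\begin{proof}
It suffices to treat $u=u_0+\curl\psi$ with $\psi$ a real periodic trigonometric polynomial of
mean zero. Choose $U\in\cS$ with $U(0)=u_0$, and a real function $\chi$ with
$\hat\chi\in C_c^\infty$. For small $\delta>0$, the field
$v_\delta(x)=U(\delta x)+\curl\big(\chi(\delta x)\psi(x)\big)$ belongs to $\cS$. Its Fourier
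transform is supported within $O(\delta)$ of $0$ and of the frequencies of $\psi$. Rescale
\eqref{E:W} around each zero-sum tuple of these frequencies. Since $w_F$ is continuous,
\[
0\le\lim_{\delta\to0}\delta^3W_F(v_\delta)=\int_{\R^3}\Wp_F\big(U(X)+\chi(X)\curl\psi\big)\,dX .
\]
The integrand is a polynomial in $\chi(X)$ with bounded coefficients and no constant term.
Let $\chi$ tend boundedly and in $L^1$ to the indicator of a ball centered at $0$. Dividing by
the volume of the ball and shrinking it gives $\Wp_F(u)\geq0$. For the last claim, apply this
to $\pm F$.
\end{proof}

A \emph{triad} consists of pairwise nonparallel wave vectors with $k_1+k_2+k_3=0$. Let $\xi$ be
a unit normal to its plane. Since $B(u)=P(u\times\curl u)$, the transverse waves
$e_2e^{ik_2\cdot x}$ and $e_3e^{ik_3\cdot x}$ interact to give $b_1e^{-ik_1\cdot x}$, where
\[
b_1=iP_{k_1}\big(e_2\times(k_3\times e_3)+e_3\times(k_2\times e_2)\big),
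\]
and cyclically. For signs $s_j=\pm1$, the helical vectors $h_j=\xi+is_jk_j\times\xi/|k_j|$
satisfy $ik_j\times h_j=\lambda_jh_j$ with $\lambda_j=s_j|k_j|$. With $e_j=h_j$ and arbitrary
numbers $g_j$,
\begin{equation}\label{E:helical}
\sum_{j=1}^3g_j\,h_j\cdot b_j=-\det(h_1,h_2,h_3)\sum_{j=1}^3c_jg_j,\qquad
(c_1,c_2,c_3)=(\lambda_2-\lambda_3,\ \lambda_3-\lambda_1,\ \lambda_1-\lambda_2).
\end{equation}
The determinant is nonzero, because its modulus is twice the area of the triangle whose vertices
are the three distinct points $s_jk_j/|k_j|$ of a circle. The condition $\sum c_jg_j=0$ says that
the three points $(\lambda_j,g_j)$ are collinear.

\begin{lemma}\label{L:two}
A monotone observable of order $2$ is trivial.
\end{lemma}

\begin{proof}
Write $m_F(-k,k)[e',e]=e'\cdot G(k)e$ on $k^\perp$, with $G(k)$ Hermitian. The function $\Wp_F$
is odd, so it vanishes. Polarization gives $\sum_jG(k_j)e_j\cdot b_j=0$ on every triad. For real
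unit vectors $e\perp k$ put $f(k,e)=e\cdot G(k)e$, and let $t_j=\xi\times k_j/|k_j|$.

For $(e_1,e_2,e_3)=(t_1,\xi,\xi)$ we have $b_1=0$ and $b_3=-b_2=i(t_1\cdot k_3)\xi\ne0$. Hence
$f(k_2,\xi)=f(k_3,\xi)$, so $f(k,e)=f(e)$ does not depend on $k$. For $e_j=t_j$ we have
$b_1=c\,(|k_3|^2-|k_2|^2)t_1$, and cyclically, with a common factor $c\neq0$. Taking
$|k_2|=|k_3|\ne|k_1|$ gives $f(t_2)=f(t_3)$. Such pairs $(t_2,t_3)$ are dense among pairs of unit
vectors, so $f$ is a constant $\alpha$.

It follows that $G(k)=\alpha+\beta(k)\,ik\times$ on $k^\perp$, with $\beta(k)$ real. By
\eqref{E:helical}, the points $(\lambda_j,\lambda_j\beta(k_j))$ are collinear for all signs.
Take $s_2=-s_3$ and both values of $s_1$. The line through the second and third points then
passes through the origin, so $\beta(k_1)=\beta(k_2)=\beta(k_3)$. Thus $\beta$ is constant.
\end{proof}

For Lemmas~\ref{L:gal}--\ref{L:coll}, fix $n\ge3$ and suppose that all monotone observables of
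orders $2,\dots,n-1$ are trivial. Let $F$ be monotone of order $n$ and invariant under the
rotations about a unit vector $z$. A rotation $O$ acts by $(O\cdot u)(x)=Ou(O^{-1}x)$. We write
$V=V_F$.

\begin{lemma}\label{L:gal}
Let $U\perp z$ be a constant vector. Then $V[U,u_2,\dots,u_n]=0$ whenever each $u_j$ is
solenoidal and either Schwartz or affine, and at least one is Schwartz.
\end{lemma}

\begin{proof}
For any constant $U$, let $F_j^U(v)=\binom njF[U,\dots,U,v,\dots,v]$, an observable of order $j$.
For periodic $v$ we have $B(U+\varepsilon v)=-\varepsilon U\cdot\nabla v+\varepsilon^2B(v)$.
The first term generates a translation and does not change a cell average. The second has mean
zero. Therefore
\[
0\le\Wp_F(U+\varepsilon v)=\sum_{j=2}^n\varepsilon^{j+1}\,\Wp_{F_j^U}(v).
\]
Let $\varepsilon\downarrow0$. Successively for $j=2,\dots,n-1$, we find that $F_j^U$ is monotone,
hence trivial, so that its term vanishes by Lemma~\ref{L:per}. If $n\ge4$, then $F_{n-1}^U$ is
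null. If $n=3$, it equals $\alpha(U)F_E+\beta(U)F_H$ modulo null observables. The functions
$\alpha,\beta$ are linear and invariant under rotations about $z$, so they vanish for $U\perp z$.
This proves the claim for Schwartz arguments.

An affine solenoidal field is $\curl\psi$ with $\psi$ quadratic. It is the limit of the compactly
supported fields $\curl(\chi(x/R)\psi)$, where $\chi$ is a cutoff, under the bounds (a).
\end{proof}

We next place an eddy in the core of a large vortex. Put
\[
a(x)=z\times x,\qquad Cv=-2P(z\times v),\qquad
V_j(v)=\binom njV[\,\underbrace{a,\dots,a}_{n-j},\underbrace{v,\dots,v}_{j}\,],\quad2\le j\le n .
\]
Thus $V_n=V$, and $C$ is the Coriolis operator.

\begin{lemma}\label{L:rot}
For all $v\in\cS$,
\begin{equation}\label{E:rot}
\sum_{j=2}^nDV_j(v)\,[Cv+B(v)]\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar u$ be smooth, solenoidal, and periodic on a cubic lattice, with $B(\bar u)=0$. Let $v_D$
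be the periodization of $v$ over a cubic sublattice of side $D$. Then $B(\bar u+v_D)$ is the
periodization of $y_D=-P\dv(\bar u\otimes v+v\otimes\bar u+v_D\otimes v)$. Unfolding the period
cell gives $D^3\Wp_F(\bar u+v_D)=nV[y_D,\bar u+v_D,\dots,\bar u+v_D]$. Letting $D\to\infty$ under
the bounds (b), we obtain
\begin{equation}\label{E:loc}
V[\,y+B(v),\bar u+v,\dots,\bar u+v]\ge0,\qquad y=-P\dv(\bar u\otimes v+v\otimes\bar u).
\end{equation}

Let $r$ be the distance to the axis, and let $\bar u_R=\chi(r/R)\,a$, where $\chi$ is a smooth
cutoff equal to $1$ near $0$. This columnar vortex is a steady Euler flow with constant pressure
outside its support. A widely spaced periodic array of copies is therefore steady as well.
Letting the spacing tend to infinity, again under (b), shows that \eqref{E:loc} holds for
$\bar u=\bar u_R$.

Define the field $Z_R$ by $\int Z_R\cdot\phi=nV[\phi,\bar u_R,\dots,\bar u_R]$ for all test fields
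$\phi$. It is smooth, bounded, constant along $z$, and invariant under rotations about $z$.
Multiplied by $n$, \eqref{E:loc} reads
\begin{equation}\label{E:expand}
\int Z_R\cdot y+\int Z_R\cdot B(v)
+\sum_{j=2}^nj\binom njV[\,y+B(v),\underbrace{\bar u_R,\dots,\bar u_R}_{n-j},
\underbrace{v,\dots,v}_{j-1}\,]\ge0 .
\end{equation}
The first term is the only one that is linear in $v$, so it vanishes. The radial component of
$Z_R$ is the gradient of a function of $r$, and the remainder $Y_R$ is solenoidal. Moreover,
$B(v)=-v\cdot\nabla v-\nabla p$ is solenoidal, with $p=O(|x|^{-3})$ and $\nabla p=O(|x|^{-4})$.
Integration by parts gives $\int Z_R\cdot B(v)=-\int Y_R\cdot(v\cdot\nabla v)$.

Every remaining term now contains a Schwartz factor, and we let $R\to\infty$ under the bounds (a).
The fields $Z_R,Y_R$ converge locally, with uniform polynomial bounds, to fields $Z,Y$, where
$\int Z\cdot\phi=nV[\phi,a,\dots,a]$. A translation changes $a$ by a constant perpendicular to
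$z$. By Lemma~\ref{L:gal}, the functional $\phi\mapsto\int Z\cdot\phi$ is thus translation
invariant on solenoidal test fields. Hence $\curl Z$ is constant, and by symmetry it is parallel
to $z$. In cylindrical coordinates this forces $Y=c\,z\times x+c'z$. Since $\nabla Y$ is
antisymmetric, $\int Y\cdot(v\cdot\nabla v)=0$.

Finally, $y$ converges to $(z\times v-a\cdot\nabla v)+Cv$. The expression in parentheses generates
rotations about $z$, which leave every $V_j$ unchanged. So \eqref{E:expand} becomes \eqref{E:rot}.
\end{proof}

Two properties of $V_j$ will be used. First, for $v\in\cS$ the functional $DV_j(v)$ is given by
integration against a Schwartz field, and $B(v)$ lies in the $L^2$ closure of $\cS$. Hence
$DV_j(v)[B(v)]$ is determined by the restriction of $V_j$ to $\cS$.

Second, this restriction has a symbol that is smooth on $\Gamma_j^*$:
\begin{equation}\label{E:mj}
V_j(v)=\int_{\Gamma_j^*}m_j(k)[\hat v(k_1),\dots,\hat v(k_j)]\,d\Gamma,\qquad v\in\cS .
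\end{equation}
To see this, use $\tau_xa=a+z\times x$ to write $V_j(v)$ as a finite sum
$\sum_\gamma\int x^\gamma F_\gamma(\tau_xv)\,dx$ with observables $F_\gamma$. Insert $P_{k_i}$ in
each argument and put $q=k_1+\dots+k_j$. On the open set where all $k_i\neq0$, the Fourier kernel
of $V_j$ is then a finite sum $\sum_\gamma m_{j,\gamma}(k_1,\dots,k_{j-1})\,\partial^\gamma\delta(q)$
with smooth coefficients. By Lemma~\ref{L:gal}, $V_j$ is translation invariant, so multiplication
by $q$ annihilates this kernel. Only the term $\gamma=0$ remains.

\begin{lemma}\label{L:disp}
Suppose that $DV_j(v)[Cv]\ge0$ for all $v\in\cS$. If $j\ge3$, then $V_j=0$ on $\cS$. If $j=2$,
then on $\cS$ we have $DV_2(v)[Cv]=0$ and
\begin{equation}\label{E:diag}
V_2(v)=\sum_{s=\pm1}\int g(k,s)\,|\hat v_s(k)|^2dk,
\end{equation}
where $\hat v_s=\frac12(\hat v+is\,k\times\hat v/|k|)$, and $g$ is real, smooth for $k\ne0$,
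even in $k$, and invariant under rotations about $z$.
\end{lemma}

\begin{proof}
The group $e^{tC}$ preserves $\cS$ and multiplies $\hat v_s(k)$ by $e^{2it\mu}$, where
$\mu=s\,k\cdot z/|k|$. By hypothesis, $V_j(e^{tC}v)$ is nondecreasing in $t$. By \eqref{E:mj}, it
is a sum over sign patterns of integrals $\int A\,e^{2it\varphi}d\Gamma$, with $A$ integrable and
$\varphi=\mu_1+\dots+\mu_j$.

The phase $\varphi$ is real analytic on the connected set $\Gamma_j^*$. If it is not constant,
its gradient is nonzero almost everywhere. The image of $A\,d\Gamma$ under $\varphi$ is then
absolutely continuous, and the integral tends to zero as $t\to\pm\infty$ by the
Riemann--Lebesgue lemma.

For $j\ge3$ no phase is constant: letting $k_1\to0$ along $\pm z$, while the other wave vectors
tend to fixed nonzero limits, gives two different values. A nondecreasing function with limit
zero at both ends vanishes. For $j=2$, the phase is zero if $s_1=s_2$ and nonconstant otherwise.
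Both limits then equal the part of $V_2(v)$ with $s_1=s_2$. So the function is constant and equals
that part, which has the form \eqref{E:diag}.
\end{proof}

\begin{lemma}\label{L:coll}
The observable $F$ is null.
\end{lemma}

\begin{proof}
Replace $v$ by $\varepsilon v$ in \eqref{E:rot}. The $\varepsilon^2$ term is nonnegative, so by
Lemma~\ref{L:disp} it vanishes and \eqref{E:diag} holds. The $\varepsilon^3$ term is then
nonnegative and odd in $v$, so
\[
DV_3(v)[Cv]+DV_2(v)[B(v)]=0 .
\]
Polarize this identity and localize it at a triad of helical waves. The symbol of the first term
has the factor $\mu_1+\mu_2+\mu_3$. By \eqref{E:helical}, we get $\sum_jc_j\,g(k_j,s_j)=0$ on
every triad with $\mu_1+\mu_2+\mu_3=0$.

A pair $(k,s)$ is determined up to rotation about $z$ by $\lambda=s|k|$ and $\mu=k\cdot z/\lambda$.
So we may write $g=g(\lambda,\mu)$, which is even in $\mu$ and smooth for $\lambda\ne0$, $|\mu|<1$.
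Given nonzero $\lambda_1,\lambda_2,\lambda_3$ and $t\in\R$, put $\mu_j=tc_j$. Then $\sum\mu_j=0$,
and the axial components $\lambda_j\mu_j$ also sum to zero. A triad with these data exists whenever
$|tc_j|<1$ and the horizontal lengths $|\lambda_j|(1-t^2c_j^2)^{1/2}$ satisfy the strict triangle
inequalities. Under these conditions,
\begin{equation}\label{E:coll}
\sum_{j=1}^3c_j\,g(\lambda_j,tc_j)=0 .
\end{equation}

Take $t=0$. Three nearby values of $\lambda$ show that $g(\cdot,0)$ is affine on each half-line.
Two values near $1$ and one near $-1$ show that the two affine functions agree. Every function
$\alpha+\beta\lambda$ satisfies \eqref{E:coll}, so after subtracting one we have $g(\cdot,0)=0$.

Let $h=\mu g$, and fix $\lambda\ne0$ and $0<|\mu|<1$. For small $\theta\ne0$, take
$(\lambda_1,\lambda_2,\lambda_3)=(\lambda,\lambda+\delta,\theta)$ and $t=\mu/(\lambda-\theta)$.
The conditions above hold for all sufficiently small $\delta$, and \eqref{E:coll} becomes
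\[
h(\lambda,\mu+t\delta)-h(\lambda+\delta,\mu)+h(\theta,-t\delta)=0 .
\]
Differentiate at $\delta=0$ and use $\partial_\mu h(\theta,0)=g(\theta,0)=0$. This gives
$t\,\partial_\mu h(\lambda,\mu)=\partial_\lambda h(\lambda,\mu)$. Since $t$ varies with $\theta$,
we have $\partial_\mu h=0$, and hence $h=0$. The original $g$ therefore equals
$\alpha+\beta\lambda$. Thus $V_2$ is a combination of energy and helicity, and
$DV_2(v)[B(v)]=0$.

The term $j=2$ now drops out of \eqref{E:rot}. The lowest remaining power of $\varepsilon$ gives
$DV_3(v)[Cv]\ge0$, so $V_3=0$ on $\cS$ by Lemma~\ref{L:disp}, and the term $j=3$ drops out too.
Continuing in this way, we reach $V_n=V=0$ on $\cS$.
\end{proof}

It remains to remove the assumption of axial symmetry.

\begin{lemma}\label{L:key}
If $F$ is an observable of order $n\ge2$ and $W_F\ge0$ on $\cS$, then $F$ is trivial.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:per}, it suffices to show that monotone observables are trivial. We use induction
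on $n$, starting from Lemma~\ref{L:two}. Let $n\ge3$. For any axis, the average of $F$ over the
rotations about that axis is a monotone observable, so it is null by Lemma~\ref{L:coll}.

Fix $v\in\cS$, and lift $O\mapsto V_F(O\cdot v)$ from $SO(3)$ to an even continuous function on
the sphere of unit quaternions. The great circles of this sphere are the cosets of the
one-parameter subgroups, so the function has integral zero over each of them. Funk's theorem
\cite{Funk} states that an even continuous function on the two-sphere vanishes if its integrals
over all great circles vanish. Applying it on every great two-sphere gives $V_F(v)=0$.
\end{proof}

\section{Update Rule for the Eddies and Convergence Analysis}\label{S:update}

A \emph{list} is a finite or countable family of eddies $v_l\in\cS$ with intensities $p_l>0$.
Take independent Poisson point processes $\Pi_l$ in $\R^3$ with these intensities, and set
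\[
\zeta(x)=\sum_l\sum_{y\in\Pi_l}v_l(x-y).
\]
By Campbell's theorem \cite{Kingman}, the cumulant of order $n$ of $\zeta$ is
$\sum_lp_l\int\bigotimes_jv_l(x_j-y)\,dy$. It is zero for $n=1$, and for $n\geq2$ it is the Fourier
transform of
\[
K_n=\sum_lp_l\,\kappa_n(v_l),\qquad
\kappa_n(v)=\hat v(k_1)\otimes\dots\otimes\hat v(k_n)\,d\Gamma .
\]
Fix $N\geq0$ and measure the size of an eddy by
\[
\cN_n(v)=\sum_{j=1}^n\|v\|_{W^{n,j}}^j+\sum_{j=2}^n\|\kappa_j(v)\|_{n+N}.
\]
This increases with $n$, and $\cN_n(v/\varepsilon)\le\varepsilon^{-n}\cN_n(v)$ for
$0<\varepsilon\le1$. Suppose that
\begin{equation}\label{E:summable}
\sum_lp_l\,\cN_n(v_l)<\infty\qquad\text{for all }n .
\end{equation}
Then the series for $\zeta$ converges almost surely in every $W^{n,1}_{\rm loc}$, so $\zeta$ is
smooth. Its moments are finite, and they are sums of tensor products of its cumulants. Hence
$\zeta$ is admissible. It is mixing under translations, being a factor of a Poisson process.

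We use $\zeta$ in two settings.

\emph{Setting I.} A positive spectrum $\Phi$ obeying \eqref{E:bal} is given, and $u=u_G+\zeta$.
Here $u_G$ is an independent Gaussian field with spectrum $\Phi-K_2$, where $K_2$ is identified
with its density. This requires $K_2\le\Phi$ as Hermitian forms, which will be arranged. The
cumulants of $u$ are $\Phi,K_3,K_4,\dots$, so the balances hold for every list.

\emph{Setting II.} An admissible field $u^0$ is given, and $u=u^0+\zeta$ with $\zeta$ independent
of $u^0$.

In both settings, expansion of the moments in \eqref{E:res} gives, for $F$ of order $n$,
\begin{equation}\label{E:tri}
\cR_F=\sum_lp_l\,W_F(v_l)+\Psi_F(K_2,\dots,K_n).
\end{equation}
The sum is $\int w_F\,dK_{n+1}$, and $\Psi_F$ is a polynomial in the measures. The right-hand side
is continuous in the weighted norms of $K_2,\dots,K_{n+1}$. For the point observables that define
$\cR_n$, this continuity is uniform on compact sets of points.

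Choose $\cB_n\subset\cF_n$ that forms a basis of the span of $\cF_n$ modulo trivial observables.
Given the balances, the equations of $\cB_n$ imply those of $\cF_n$. By the \emph{equations below
order $n$} we mean those of $\cB_2,\dots,\cB_{n-1}$, together with the two balances in Setting~II.
A finite list is \emph{$n$-regular} if it solves these equations and their Jacobian with respect
to the intensities is surjective. The next lemma is the update rule.

\begin{lemma}\label{L:update}
Let $n\geq2$, let $(v_l,p_l)$ be an $n$-regular list, let $\Omega\subset(\R^3)^n$ be compact, and
let $\eta>0$. There are eddies $v_1',\dots,v_J'$ such that, for all small $\varepsilon>0$, some list
\begin{equation}\label{E:update}
\big(v_l,\ p_l(\varepsilon)\big),\qquad
\big(v_j'/\varepsilon,\ \varepsilon^{n+1}t_j(\varepsilon)\big)
\end{equation}
is $(n+1)$-regular and satisfies $\sup_\Omega|\cR_n|<\eta$. As $\varepsilon\to0$, we have
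$p_l(\varepsilon)\to p_l$, and the $t_j(\varepsilon)$ converge.
\end{lemma}

\begin{proof}
Put $W(v)=(W_F(v))_{F\in\cB_n}$. By Lemma~\ref{L:key}, no nonzero linear functional is nonnegative
on all the vectors $W(v)$. The convex cone they generate is therefore all of $\R^{\cB_n}$. Fix
finitely many eddies whose vectors already generate this cone.

Let $X$ be the Banach space of continuous tensor functions on $\Omega$, and let $T(v)\in X$
collect the transfers $W_F(v)$ of the point observables. Let $\rho'(p)=(\cR_F)_{F\in\cB_n}$ and
$\cR_n$ be the residuals of the given list. We claim that $-(\cR_n,\rho'(p))$ lies in the closed
convex cone generated by the pairs $(T(v),W(v))$ in $X\times\R^{\cB_n}$. Otherwise, the
Hahn--Banach theorem gives a separating functional. It consists of a measure on $\Omega$ and a
vector of coefficients, so it defines an observable $F$ of order $n$ with $W_F\ge0$ on $\cS$ and
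$\cR_F>0$. By Lemma~\ref{L:key}, $F$ is trivial. Since the balances hold, $\cR_F=0$, which is a
contradiction.

Approximate $-(\cR_n,\rho'(p))$ closely by a finite positive combination. The remaining small error
in $\R^{\cB_n}$ is a combination of the generating vectors fixed above, with small and strictly
positive coefficients. We thus obtain eddies $v_j'$ and numbers $t_j^*>0$ such that the $W(v_j')$
span $\R^{\cB_n}$ and
\[
\rho'(p)+\sum_jt_j^*W(v_j')=0,\qquad
\Big\|\cR_n+\sum_jt_j^*T(v_j')\Big\|_X<\eta .
\]

Now use the list \eqref{E:update} with unknown intensities $\tilde p$ and
$\varepsilon^{n+1}t$. The new eddies contribute $\varepsilon^{n+1-m}\sum_jt_j\kappa_m(v_j')$ to
$K_m$. By \eqref{E:tri}, the equations below order $n+1$ are polynomial in
$(\tilde p,t,\varepsilon)$. At $\varepsilon=0$ they read
\[
\rho(\tilde p)=0,\qquad\rho'(\tilde p)+\sum_jt_jW(v_j')=0,
\]
where $\rho$ denotes the residuals below order $n$ of the old eddies. The point $(p,t^*)$ is a
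solution, and the Jacobian there is block triangular with surjective diagonal blocks. The implicit
function theorem gives solutions $(p(\varepsilon),t(\varepsilon))\to(p,t^*)$. Positivity,
surjectivity, and the strict bound on $\cR_n$ persist for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{L:conv}
Start from a $d$-regular list; in Setting~I, take $d=2$ and the empty list. Let $\eta>0$, and for
$n\ge d$ let $\Omega_n\subset(\R^3)^n$ be compact and $\eta_n>0$. There is a list satisfying
\eqref{E:summable} for which $u$ is feasible for \eqref{E:problem} and
$\sup_{\Omega_n}|\cR_n|\le\eta_n$ for all $n\ge d$. Its size $\sum_lp_l\cN_d(v_l)$ is at most
$\eta$ plus twice that of the starting list. In Setting~I, $K_2\le\Phi/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:update} for $n=d,d+1,\dots$. At step $n$, take $\varepsilon$ so small that
\begin{itemize}
\item[(i)] each old intensity changes by a factor in $[1-2^{-n},1+2^{-n}]$;
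\item[(ii)] the new eddies contribute at most $2^{-n}\eta$ to $\sum_lp_l\cN_n(v_l)$;
\item[(iii)] $\sup_{\Omega_m}|\cR_m|<\eta_m$ for $d\le m\le n$;
\item[(iv)] in Setting~I, the new eddies contribute at most $2^{-n-1}\Phi$ to $K_2$.
\end{itemize}
The contribution in (ii) is $O(\varepsilon)$. For $m<n$, the strict inequalities in (iii) held
before the step, and the changes in $K_2,\dots,K_n$ tend to zero with $\varepsilon$. The
contribution in (iv) is $O(\varepsilon^{n-1})$ and is supported in a compact subset of
$\R^3\setminus\{0\}$, on which $\Phi\ge cP_k$ for some $c>0$. So all four conditions can be met.

Since $\prod_{n\ge2}(1+2^{-n})<2$, each intensity converges to a positive limit and never exceeds
twice its first value. For fixed $m$, we have $\cN_m\le\cN_n$ at all steps $n\ge m$. Hence (ii)
gives \eqref{E:summable} and the stated size bound, and (iv) gives $K_2\le\Phi/2$. By dominated
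convergence, each $K_m$ converges in every weighted norm. The equations and the bounds (iii)
therefore pass to the limit.
\end{proof}

Setting~II needs a starting list.

\begin{lemma}\label{L:init}
If $u^0$ is feasible for the reduced problem of order $d$, then in Setting~II there are
$d$-regular lists with $\sum_lp_l\cN_d(v_l)$ arbitrarily small.
\end{lemma}

\begin{proof}
Add a single eddy $v$ with intensity $p$, and let $J(v)$ be the derivative at $p=0$ of the
residuals below order $d$. We show that the vectors $J(v)$ generate the whole space as a convex
cone. Suppose that $c\cdot J(v)\ge0$ on $\cS$.

For $F$ of order $n$, the component $J_F(Av)$ is a polynomial in the amplitude $A$, of degree at
most $n+1$, and its coefficient of $A^{n+1}$ is $W_F(v)$. If $c$ were nonzero on some $\cB_n$,
taking the largest such $n$ and letting $A\to\infty$ would contradict Lemma~\ref{L:key}. Only the
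balances remain, so for some $\alpha,\beta$,
\[
\alpha\int\big(v\cdot Sv+\nu|\nabla v|^2\big)+\beta\int\curl v\cdot\curl\curl v\ge0
\qquad\text{for all }v\in\cS .
\]
The reflection $v(x)\mapsto-v(-x)$ preserves the first integral and changes the sign of the
second. The first integral is positive for eddies of small scale. It is negative for a large-scale
wave packet polarized along a vector $e$ with $e\cdot Se<0$, and such a vector exists because
$S+S^T$ is nonzero and traceless. Hence $\alpha=0$, and then $\beta=0$. Thus $c=0$.

Choose finitely many eddies $v_l$ and numbers $t_l>0$ such that the $J(v_l)$ span and
$\sum_lt_lJ(v_l)=0$. Near $p=0$, the solutions of the equations below order $d$ form a manifold
whose tangent space contains $t$. It therefore contains a curve $p=\varepsilon t+O(\varepsilon^2)$.
For small $\varepsilon>0$, these intensities are positive and the Jacobian is surjective.
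\end{proof}

The lemmas combine to give the two main results.

\begin{theorem}[Every balanced spectrum is feasible]\label{T:spectrum}
Let $\Phi$ be a positive spectrum that obeys the two balances \eqref{E:bal}. For each $n\ge2$, let
$\cF_n$ be a finite set of observables of order $n$, let $\Omega_n\subset(\R^3)^n$ be compact, and
let $\eta_n>0$. There is an admissible mixing field $u$ such that
\begin{itemize}
\item[(i)] the spectrum of $u$ equals $\Phi$;
\item[(ii)] $\cR_F=0$ for every $F\in\cF_n$ and every $n\ge2$;
\item[(iii)] $\sup_{\Omega_n}|\cR_n|\le\eta_n$ for every $n\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L:conv} in Setting~I. The spectrum $\Phi-K_2$ lies between $\Phi/2$ and $\Phi$,
so the Gaussian field $u_G$ exists and is admissible. Its covariance tends to zero at infinity, so
it is mixing. A sum of independent admissible mixing fields is admissible and mixing.
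\end{proof}

The balances are themselves moment equations, so neither can be omitted from the hypothesis.

\begin{theorem}[Collapse at every order]\label{T:collapse}
Let $d\ge2$, and let $u^0$ be feasible for the reduced problem of order $d$. For all $N\ge0$ and
$\eta>0$, there is a field $u$, feasible for the complete problem \eqref{E:problem}, with
\[
\|M_n(u)-M_n(u^0)\|_N\le\eta,\qquad n\le d .
\]
It is mixing if $u^0$ is. In particular, the complete and the reduced problem have the same
optimal value for every objective of order at most $d$.
\end{theorem}

\begin{proof}
Lemmas~\ref{L:init} and \ref{L:conv} give a feasible field $u=u^0+\zeta$ with
$\|K_2\|_N,\dots,\|K_d\|_N$ as small as desired. For $n\le d$, the difference $M_n(u)-M_n(u^0)$ is
a finite sum of tensor products of these cumulants and moments of $u^0$. Each product contains at
least one of the cumulants, so the difference is small. Finally, $\E\,\cO(u)$ is continuous in
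these norms when $N$ is large enough.
\end{proof}

\section{Feasibility, Optimal Values, and Boundedness}\label{S:feas}

The quantities usually compared with experiment are the Reynolds stress $Q=\E\,u(0)\otimes u(0)$
and the energy spectrum $E(r)=\frac12\int_{|k|=r}\tr\Phi$. They can be prescribed together.

\begin{corollary}\label{C:stress}
Let $Q$ be a real symmetric positive definite matrix. Let $E$ be positive and continuous on
$(0,\infty)$, with $\int(1+r)^NE\,dr<\infty$ for all $N$. Suppose that
\begin{equation}\label{E:QE}
2\int_0^\infty E\,dr=\tr Q,\qquad 2\nu\int_0^\infty r^2E\,dr=-\tr(SQ).
\end{equation}
Then some admissible mixing field with Reynolds stress $Q$ and energy spectrum $E$ satisfies
conclusions (ii) and (iii) of Theorem~\ref{T:spectrum}.
\end{corollary}

\begin{proof}
Consider the continuous, even, real symmetric matrix functions $\Theta$ on the unit sphere such
that $\Theta(k)k=0$ and $\Theta(k)$ is positive definite on $k^\perp$. Their spherical averages
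form a convex cone. Its closure contains every $e\otimes e$, as one sees by concentrating $\Theta$
near a pair of opposite directions perpendicular to $e$. A convex set has the same interior as its
closure, so some $\Theta$ has average $Q$. Put
\[
\Phi(k)=\frac{E(|k|)\,\Theta(k/|k|)}{2\pi|k|^2\tr Q}.
\]
This positive spectrum has the required $Q$ and $E$. The energy balance is the second condition in
\eqref{E:QE}, and the helicity balance holds because $\Phi$ is real.
\end{proof}

Every positive definite $Q$ with positive production $-\tr(SQ)$ is thus compatible with every such
spectral shape $E_0$, because \eqref{E:QE} can be solved by $E(r)=c_1E_0(c_2r)$. In simple shear,
the only restriction on a positive definite Reynolds stress is $Q_{12}<0$. A range with slope
$-5/3$ is feasible, and so is a range of any length with any other slope.

Now consider a finite program whose variables are values of correlations, including the entries
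of $Q$. Call it \emph{valid} if its constraints are finitely many equations $\cR_F=0$, together
with any relations that hold for every admissible field. The latter include the identities of
incompressibility and homogeneity, the Cauchy--Schwarz inequalities, the nonnegativity of variances
of products, and the inequalities $\E(a-c)^2\ge0$ of \cite{Tao2024}. They also include all
semidefinite moment conditions. Correlations containing the pressure gradient are covered, since
they are integrals of the measures $M_n$.

\begin{corollary}\label{C:LP}
In every valid program, each positive definite $Q$ with $\tr(SQ)<0$ is attained at a feasible
point. In particular, the turbulent energy $\frac12\tr Q$ is unbounded above.
\end{corollary}

\begin{proof}
Take the correlations of the field in Corollary~\ref{C:stress}, with the equations of the program
as the sets $\cF_n$. The condition on $Q$ is invariant under multiplication by positive numbers.
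\end{proof}

A normalization or a different spectral objective does not restore any influence to the higher
equations. Theorem~\ref{T:spectrum} reproduces $\Phi$ exactly. Hence, over positive spectra, any
objective and any side constraints that depend only on $\Phi$ give the same value with the complete
system as with the two balances alone. In particular, adding valid third-order equations and
variance inequalities to a second-order model excludes no balanced positive spectrum.

Theorem~\ref{T:collapse} also has a dual reading. A proof of a bound by a polynomial auxiliary
functional is an inequality $\E\,\cO+\cR_{F_1}+\dots+\cR_{F_m}\le c$ that holds for all admissible
fields, with observables $F_i$ of arbitrary orders. If $\cO$ has order two, the theorem shows that
$\E\,\cO\le c$ already holds for every admissible field obeying \eqref{E:bal}. Raising the degree
of the functional therefore never improves on the two balances.

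\section{Discussion and Summary}\label{S:summary}

We have determined the positive spectra that are feasible for the correlation problem of
homogeneous shear turbulence: they are exactly those that obey the balances of energy and helicity.
For objectives of any order $d$, all other equations of order at least $d$ can be deleted without
changing the optimal value. The reason is that the nonlinear transfer of a nontrivial observable
takes both signs, so rare intense eddies can repair the equations of one order at negligible cost
to the lower orders. Several points mark the limits of these results.

First, the fields constructed here are not claimed to be statistical solutions of the
Navier--Stokes equations. At each order, finitely many equations hold exactly, and the rest hold to
a prescribed accuracy on a prescribed compact set. This covers every valid finite program. Whether
all the functions $\cR_n$ can be made to vanish identically is not settled here.

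Second, all moments are finite, but the proof gives no bound on their growth with the order.
A bound on the flatness or on the amplitude falls outside the theorems, as does a cutoff in wave
number or an approximate discretization of the equations. Such conditions are modeling assumptions.
A finite maximal energy obtained from a program like that of \cite{Tao2024} must come from an
assumption of this kind or from the box imposed on the variables. It would be useful to know how
much information a given bound on the flatness restores.

Third, the whole space is essential to the argument, which uses vortices of arbitrarily large size.
In a fixed periodic box, powers of the total energy are also polynomial observables, and
Lemma~\ref{L:key} fails as stated. There is thus no conflict with the sharpness results of
\cite{TGD,RT}.

Finally, stationarity plays little role in Theorem~\ref{T:spectrum}(i) and (ii). Since the vectors
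$W(v)$ generate the whole space in Lemma~\ref{L:update}, the same proof gives the rates $\cR_F$,
$F\in\cB_n$, any prescribed values in place of zero. Knowledge of the entire spectrum at one instant
therefore places no restriction on the rate of change of any nontrivial observable.

\end{document}
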